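# Leader Tracking Without Disturbance Propagation for Euler-Lagrange Agents on Directed Switching Networks: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when fully actuated Euler-Lagrange agents can track a leader by sensing alone, in such a way that disturbances on some followers never cause a follower needing no correction to be actuated. The sensing graph switches arbitrarily within a known set of directed graphs, and each follower can identify its current neighbours. The answer is a finite combinatorial condition on that set, called resolvability. If it holds, a model-independent algorithm designed from bounds on the dynamics, the leader and the initial errors gives exact decoupling. The ultimate tracking error can be made arbitrarily small with constant gains. It decays exponentially to zero if the gains grow exponentially, and the torques remain bounded. Each follower's average control effort is at most a constant times its own average load, plus an arbitrarily small term. If the condition fails, no well-posed causal algorithm with exact decoupling keeps the errors bounded, even for known point masses. For the set of all leader-rooted graphs on $n$ followers, $\Theta(\log n)$ additional bits per follower about the current graph are necessary and sufficient.

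**Index Terms.** model-independent, Euler-Lagrange agent, directed graph, switching network, tracking, disturbance decoupling

## I. Introduction

In leader tracking, most agents cannot sense the leader and must rely on other followers. Those followers are themselves subject to disturbances, so the links that carry the leader's motion also carry everyone else's errors. For mechanical agents, a disturbance at one agent then loads the actuators of others.

One established approach avoids this by communication. A distributed observer gives each follower the leader's state [2], [3], after which the follower could ignore its neighbours. Ye, Anderson and Yu [1] combined such an observer with a model-independent law for Euler-Lagrange agents. They obtained semi-global exponential tracking on directed networks that switch with a dwell time. A second approach feeds back relative measurements directly, as in [4] for undirected follower graphs and [5] for bearing measurements. These works study convergence or boundedness of the error, and do not ask which follower pays for a given disturbance.

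Propagation itself is studied under the headings of string stability and coherence [6]–[8], which bound the amplification of disturbances, mostly on fixed graphs. Exact disturbance decoupling has been studied for linear agents on a fixed graph [9]. We are not aware of a characterisation for switching graphs, or of one that covers nonlinear algorithms with memory.

### A. Motivation for Disturbance Decoupling

High gain does not stop propagation. Consider two unit masses in a chain behind a stationary leader, with
$$\tau_i=-\eta\,[(q_i-q_{i-1})+(\dot q_i-\dot q_{i-1})].$$
A disturbance $\sin\eta t$ on follower 1 produces a steady-state torque at the undisturbed follower 2 whose amplitude tends to $1/2$ as $\eta\to\infty$. A signum law makes even undisturbed actuators chatter, with the fatigue noted in [1].

The difficulty is one of information. A follower that sees a gap open between itself and some neighbours must decide which side has left the leader. On a switching network, it may not even know which of those neighbours are following it.

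### B. Contributions of this paper

We give a condition on the set of possible graphs, *resolvability*, which determines whether this decision can be made.

1. If the network is resolvable, Theorem 1 gives a model-independent algorithm with one scalar state per follower, no exchange of state estimates and no dwell time. It achieves semi-global tracking, which is practical with constant gains and exact with growing gains. It decouples disturbances exactly. It also bounds each follower's effort by a multiple of that follower's own load, plus an arbitrarily small term.
2. If the network is not resolvable, Theorem 2 shows that exact decoupling and bounded errors are incompatible for every well-posed causal algorithm. This remains so with exact models, absolute measurements and unlimited memory.
3. Section V evaluates the condition. For example, suppose all $n$ followers sense each other, and an unknown, changing set of at least $m\ge1$ of them senses the leader. Then decoupled tracking is possible if and only if $n\le 2m+1$.

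Several ideas come from elsewhere. The elimination procedure in Section II-B is iterated reasoning of the "muddy children" kind [10]. Its closest relative in control is the use of ambiguity levels for decentralised discrete event systems [11]. There a fusion rule selects the least ambiguous decision, whereas here that priority must be enforced physically. Graded gains across coordinates follow Utkin's hierarchy of controls [12]. Sorting neighbours' values is familiar from resilient consensus [13], and Theorem 2 is an indistinguishability argument in the tradition of [14].

Section II gives background and states the problem. Sections III and IV prove sufficiency and necessity. Section V treats examples, and Section VI concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Matrix Theory

The $k$th entry of a vector $x\in\mathbb R^p$ is $x^{(k)}$, and $\operatorname{sgn}0=0$. Fix $0<k_m\le k_M$, and put
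$$\kappa=k_M/k_m,\qquad c_k=(1+\sqrt\kappa)^{k-1},\qquad R=2c_p-1 .$$
Then $\sqrt\kappa\sum_{k<l}c_k=c_l-1$.

Let $M$ be symmetric with $k_mI\le M\le k_MI$. Let $a_k(M)$ minimise $a^\top Ma$ subject to $a^{(k)}=1$ and $a^{(l)}=0$ for $l<k$. This vector depends smoothly on $M$. Define
$$z_k=a_k^\top Mx,\qquad W(M,x)=\sum_{k=1}^p c_k|z_k| .$$

**Lemma 1.** *The following hold.*

*(a) $\|a_k\|_2\le\sqrt\kappa$.*

*(b) If $z_kx^{(k)}\le0$, then $|x^{(k)}|\le\kappa\sum_{l<k}|x^{(l)}|$.*

*(c) There are $c_\pm>0$, depending only on $k_m,k_M,p$, such that $c_-\|x\|_1\le W(M,x)\le c_+\|x\|_1$.*

*Proof.* Comparison with the $k$th unit vector gives
$$k_m\le k_m\|a_k\|_2^2\le a_k^\top Ma_k\le k_M,$$
which proves (a). Stationarity gives $(Ma_k)^{(l)}=0$ for $l>k$, and hence $(Ma_k)^{(k)}=a_k^\top Ma_k$. Also $\|Ma_k\|_2^2\le k_Ma_k^\top Ma_k\le k_M^2$. The map $x\mapsto z$ is therefore lower triangular, with diagonal entries at least $k_m$ and all entries at most $k_M$ in magnitude. This gives (b) and (c). ∎

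### B. Graph Theory

The leader is node $0$ and the followers are $1,\dots,n$. A directed graph $\mathcal G$ is specified by the sets $\mathcal N_i(\mathcal G)\subseteq\{0,\dots,n\}\setminus\{i\}$ of agents that each follower $i$ senses. We write $j\to i$ if $j\in\mathcal N_i$. The graph is *rooted* if every follower is reachable from node $0$.

A *network* is a nonempty set $\mathcal F$ of such graphs, together with functions $\iota_i$ on $\mathcal F$. The value $\iota_i(\mathcal G)$ is what follower $i$ knows about the current graph, and it determines $\mathcal N_i(\mathcal G)$. Unless stated otherwise, $\iota_i=\mathcal N_i$.

A *split* is a pair $(\mathcal G,B)$ with $\mathcal G\in\mathcal F$ and $B\subseteq\{1,\dots,n\}$. It represents the followers in $B$ having moved away together from all the other agents. The *view* of follower $i$ is
$$\nu_i(\mathcal G,B)=(i,\iota_i(\mathcal G),S),\qquad
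S=\begin{cases}\mathcal N_i(\mathcal G)\setminus B,& i\in B,\\ \mathcal N_i(\mathcal G)\cap B,& i\notin B.\end{cases}$$
Thus $S$ lists the neighbours on the other side of the split. For $i\in B$, a *mirror of $(\mathcal G,B)$ at $i$* is a split $(\mathcal G',B')$ with $i\notin B'$ that gives $i$ the same view.

**Definition 1.** A set $\mathcal T$ of splits is *closed* if every $(\mathcal G,B)\in\mathcal T$ has a mirror in $\mathcal T$ at every $i\in B$. The network is *resolvable* if no closed set contains a split with $B\ne\emptyset$.

Every graph of a resolvable network is rooted. Indeed, if $B$ is the set of unreachable followers, then $\{(\mathcal G,B),(\mathcal G,\emptyset)\}$ is closed. Removing graphs from $\mathcal F$ preserves resolvability.

The condition can be tested by elimination. Let $\mathcal T_0$ contain all splits. Let $\mathcal T_r$ contain those $(\mathcal G,B)\in\mathcal T_{r-1}$ that have a mirror in $\mathcal T_{r-1}$ at every $i\in B$. The sequence stabilises at a closed set, and by induction every closed set lies in every $\mathcal T_r$.

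Give a split in $\mathcal T_{r-1}\setminus\mathcal T_r$ the *rank* $\varrho=r$, and give rank $\infty$ to the splits never removed. Resolvability means that every split with $B\neq\emptyset$ has finite rank. In that case, let $\bar r$ be the largest finite rank. The rank of a view $\nu$ of follower $i$ is
$$\varrho(\nu)=1+\max\{\varrho(\mathcal G',B'):\ i\notin B',\ \nu_i(\mathcal G',B')=\nu\},$$
with $\max\emptyset=0$. A view with $S=\emptyset$ has rank $\infty$.

**Lemma 2.** *Let $(\mathcal G,B)$ be a split of a resolvable network.*

*(a) Every $i\notin B$ has $\varrho(\nu_i(\mathcal G,B))\ge\varrho(\mathcal G,B)+1$.*

*(b) If $B\neq\emptyset$, some $i\in B$ has $\varrho(\nu_i(\mathcal G,B))\le\varrho(\mathcal G,B)$.*

*Proof.* Part (a) follows from the definition. If the split has rank $r$, then at some $i\in B$ it has no mirror in $\mathcal T_{r-1}$. All its mirrors at $i$ then have rank at most $r-1$, which gives (b). ∎

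### C. Euler-Lagrange Systems

Follower $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i(t)=\tau_i,\qquad q_i\in\mathbb R^p.\tag{1}$$
Here $M_i$ is continuously differentiable, $C_i$ and $g_i$ are locally Lipschitz, and $\zeta_i$ is measurable. As in [1], we assume the following properties.

- **P1.** $M_i$ is symmetric and $k_mI\le M_i\le k_MI$.
- **P2.** $\dot M_i=C_i+C_i^\top$.
- **P3.** $\|C_i\|_2\le k_C\|\dot q_i\|_2$ and $\|g_i\|_2\le k_g$.
- **P4.** $\|\zeta_i\|_2\le k_\zeta$, where $k_\zeta>0$.

### D. Problem Statement

Put $\tilde q_i=q_i-q_0$, and measure the errors by
$$E_i=\|\tilde q_i\|_1+\|\dot{\tilde q}_i\|_1,\qquad E=\max_iE_i .$$

**Assumption 1.** The leader trajectory is $C^2$, with $\|\dot q_0\|_2\le k_p$ and $\|\ddot q_0\|_2\le k_q$, where $k_p,k_q>0$.

**Assumption 2.** The initial errors satisfy $E(0)\le k_a$.

The designer knows the network and all the constants above, but not $M_i,C_i,g_i$. The graph $\mathcal G(t)\in\mathcal F$ is any measurable signal. At time $t$, follower $i$ knows $\iota_i(\mathcal G(t))$, and senses $q_j-q_i$ and $\dot q_j-\dot q_i$ for each current neighbour $j$.

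The *load* on follower $i$ is
$$w_i=M_i(q_i)\ddot q_0+C_i(q_i,\dot q_i)\dot q_0+g_i(q_i)+\zeta_i ,$$
so that
$$M_i\ddot{\tilde q}_i+C_i\dot{\tilde q}_i=\tau_i-w_i.\tag{2}$$
On the leader's trajectory, $w_i$ is the torque that exact tracking requires. Call follower $i$ *unloaded* if $q_0$ solves (1) with $\tau_i=0$. A bounded feedforward torque can be absorbed in $\zeta_i$, so this includes any follower whose feedforward is already correct.

**Definition 2.** An algorithm is *decoupled* if, in every solution with $E(0)=0$, every unloaded follower has $\tau_i\equiv0$, and hence $q_i\equiv q_0$, whatever the disturbances on the other followers.

The objective is a decoupled algorithm that makes $E(t)$ small.

## III. Leader Tracking on Resolvable Networks

### A. Model-Independent Control Law

Let $\theta\in(0,1)$, $\omega>0$ and $\eta(t)=\eta_0e^{\sigma t}$, where $0\le\sigma\le1/2$. For coordinate $k$ and rank $r$, define the gain
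$$\beta_{k,r}(t)=\eta(t)\,\theta^{(k-1-p)\bar r+r}\quad(1\le r\le\bar r),$$
and put $\beta_{k,r}=0$ for $\bar r<r\le\infty$. In the lexicographic order of $(k,r)$, each nonzero gain is $\theta$ times the previous one. The largest is $\beta_{1,1}=\eta\theta^{1-p\bar r}$ and the smallest is $\beta_{p,\bar r}=\eta$.

Let $x_i=\dot{\tilde q}_i+\tilde q_i$ and $x_0=0$. Follower $i$ senses $x_j-x_i$ for $j\in\mathcal N_i$. For $\lambda\in\mathbb R$, put
$$S_{ik}(\lambda)=\{j\in\mathcal N_i:\ \lambda\text{ lies strictly between }0\text{ and }x_j^{(k)}-x_i^{(k)}\},$$
$$b_{ik}(\lambda)=\beta_{k,\,\varrho(i,\iota_i,S_{ik}(\lambda))}.$$
The algorithm is
$$u_i^{(k)}=\int_{\mathbb R}\operatorname{sgn}(\lambda)\,b_{ik}(\lambda)\,d\lambda,\qquad P_i=\sum_{k=1}^p\int_{\mathbb R}b_{ik}(\lambda)\,d\lambda,\tag{3a}$$
$$\dot\xi_i=\omega\eta\,(P_i-\xi_i),\quad\xi_i(0)=0,\qquad \tau_i=\chi(\xi_i)\,u_i,\tag{3b}$$
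where $\chi(\xi)=\min\{1,\max\{0,\xi-1\}\}$.

The integrals are finite sums. In each coordinate, the follower sorts its own value together with those of its neighbours. Each gap between consecutive values pulls the follower towards it, with a gain set by the rank of the corresponding view. With one neighbour, $u_i$ is a proportional-derivative term. The gate $\chi$ withholds the torque until the averaged pull exceeds a threshold.

Both $u_i$ and $P_i$ are Lipschitz in the measurements. The closed loop therefore has a unique maximal Carathéodory solution.

For the analysis, let $B_k(\ell)$ be the set of followers $j$ such that $\ell$ lies strictly between $0$ and $x_j^{(k)}$. Define
$$D=\sum_k\int_{\mathbb R}\beta_{k,\,\varrho(\mathcal G(t),B_k(\ell))}\,d\ell .$$
Let $I_{ik}$ be the integral of $b_{ik}(\ell-x_i^{(k)})$ over those $\ell$ with $i\in B_k(\ell)$. Let $O_{ik}$ be its integral over all other $\ell$. Put $I_i=\sum_kI_{ik}$ and $O_i=\sum_kO_{ik}$, so that $P_i=I_i+O_i$.

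**Lemma 3.** *At every time, and for all $i$ and $k$,*
$$\big|u_i^{(k)}+\operatorname{sgn}(x_i^{(k)})I_{ik}\big|\le O_{ik},\qquad I_{ik}\le\beta_{k,1}|x_i^{(k)}|,\tag{4}$$
$$O_i\le\theta D,\qquad D\le\sum_jI_j,\tag{5}$$
$$D\ge\sum_l\beta_{l,\bar r}|x_i^{(l)}|\ge\eta\|x_i\|_1.\tag{6}$$

*Proof.* The levels $\ell$ with $i\in B_k(\ell)$ form an interval of length $|x_i^{(k)}|$. On this interval, $\lambda=\ell-x_i^{(k)}$ has the sign opposite to $x_i^{(k)}$, which gives (4). The split $(\mathcal G(t),B_k(\ell))$ has rank at most $\bar r$ there, which gives (6).

Now let $\ell$ differ from $x_0^{(k)},\dots,x_n^{(k)}$. The split $(\mathcal G(t),B_k(\ell))$ separates the agents above $\ell$ from those below it. The view of $i$ in this split is therefore $(i,\iota_i,S_{ik}(\ell-x_i^{(k)}))$. By Lemma 2(a), each follower outside $B_k(\ell)$ uses at most $\theta$ times the gain that $D$ assigns to this level. By Lemma 2(b), if $B_k(\ell)\neq\emptyset$, one of its members uses at least that gain. Integrating over $\ell$ and summing over $k$ gives (5). ∎

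### B. Bounds Using the Initial Conditions

Put
$$A=nc_+/c_-,\qquad \omega=\frac1{8nc_+},\qquad H=4\kappa\sum_kc_k,\qquad\mathcal X=5Ak_a+2 .$$
Let $a_{ik}=a_k(M_i(q_i))$ and $z_{ik}=a_{ik}^\top M_ix_i$. By (2),
$$\dot z_{ik}=a_{ik}^\top(\tau_i-w_i)+d_{ik},\tag{7}$$
where
$$d_{ik}=\dot a_{ik}^\top M_ix_i+a_{ik}^\top\big(\dot M_ix_i+(M_i-C_i)\dot{\tilde q}_i\big).$$
While $E\le\mathcal X$, we have $\|C_i\|_2\le k_C(k_p+\mathcal X)$ and $\|\dot M_i\|_2\le2\|C_i\|_2$. Also, $a_k(\cdot)$ has a bounded derivative on the compact set in P1. There are thus constants $\bar w$ and $L$, determined by the known bounds and independent of the gains, such that
$$E\le\mathcal X\quad\Longrightarrow\quad\|w_i\|_1\le\bar w,\qquad\sum_kc_k|d_{ik}|\le LE_i .\tag{8}$$
Put
$$F=n(R\bar w+L\mathcal X+2),\qquad K=40AF .$$
Given any $\gamma>0$, first choose $\theta$ so that
$$2n(H+1)\theta\le1,\qquad20F\theta\le1,\qquad10FH\theta\le\gamma.\tag{9}$$
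Then choose $\eta_0$ so that
$$\eta_0\ge\max\Big\{\frac2\omega,\ K,\ \frac{4K\max\{c_+,L\}}{\gamma}\Big\},\qquad20F\theta^{1-p\bar r}e^{-\omega\eta_0}\le1.\tag{10}$$

### C. Stability Proof

**Theorem 1.** *Let the network be resolvable. Suppose that P1–P4 and Assumptions 1 and 2 hold, and that the gains satisfy (9) and (10). Put*
$$\delta(t)=\frac{\theta^{p\bar r-1}}{2\eta(t)},\qquad T_0=\ln\max\{1,\eta_0E(0)\}.$$
*Then, for every measurable switching signal, the solution of (1) and (3) exists for all $t\ge0$, the torques are bounded, and the following hold.*

*(a) Tracking. For all $t\ge0$,*
$$E(t)\le5AE(0)e^{-t}+K/\eta(t).$$

*(b) Decoupling. If $t\ge T_0+1$ and $E_i\le\delta$ on $[t-1,t]$, then $\tau_i(t)=0$. If $T_0=0$, the same holds for $t<1$ with the interval $[0,t]$. In particular, the algorithm is decoupled.*

*(c) Effort. For every follower $i$ and all $t\ge s\ge T_0$,*
$$\int_s^t\|\tau_i\|_1\le R\int_s^t\|w_i\|_1+\gamma\,(t-s+1).$$

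*Proof.* Part 1 derives an inequality for one follower. Part 2 sums it over the network and proves (a). Parts 3 and 4 prove (b) and (c). Until the end of Part 2, we work on the largest initial interval on which $E\le\mathcal X$. Differential inequalities are understood almost everywhere.

*Part 1.* Let $s_{ik}=\operatorname{sgn}z_{ik}$. We claim that
$$s_{ik}u_i^{(k)}\le-|u_i^{(k)}|+4\kappa\theta D.\tag{11}$$
If $z_{ik}x_i^{(k)}>0$, then (4) gives
$$s_{ik}u_i^{(k)}\le-I_{ik}+O_{ik}\le-|u_i^{(k)}|+2O_{ik},$$
and (11) follows from (5). Otherwise, Lemma 1(b), (4) and (6) give
$$I_{ik}\le\kappa\beta_{k,1}\sum_{l<k}|x_i^{(l)}|\le\kappa\theta\sum_{l<k}\beta_{l,\bar r}|x_i^{(l)}|\le\kappa\theta D .$$
Then $|u_i^{(k)}|\le2\kappa\theta D$, and (11) again follows.

Since $0\le\chi\le1$, inequality (11) also holds with $\tau_i$ in place of $u_i$. Using (7) and Lemma 1(a), we obtain
$$\frac{d}{dt}|z_{ik}|\le-|\tau_i^{(k)}|+|w_i^{(k)}|+\sqrt\kappa\sum_{l>k}\big(|\tau_i^{(l)}|+|w_i^{(l)}|\big)+4\kappa\theta D+|d_{ik}| .$$
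Multiply by $c_k$ and sum over $k$. The coefficient of $|\tau_i^{(l)}|$ becomes $-1$, and that of $|w_i^{(l)}|$ becomes $2c_l-1\le R$. By (8), the function $V_i=W(M_i,x_i)$ satisfies
$$\dot V_i\le-\|\tau_i\|_1+R\|w_i\|_1+H\theta D+LE_i.\tag{12}$$

*Part 2.* For a signal $h$, let $\langle h\rangle$ solve $\dot y=\omega\eta(h-y)$ with $y(0)=0$. This operation is linear and preserves order, and $\xi_i=\langle P_i\rangle$.

Let $U_i=(1-\chi(\xi_i))P_i$ be the withheld pull. Then $\langle U_i\rangle\le\xi_i$. Whenever $\langle U_i\rangle>2$, the gate is thus fully open, so $U_i=0$ and $\langle U_i\rangle$ decreases. It follows that
$$\langle U_i\rangle\le2.\tag{13}$$

By (4) and (5),
$$\|\tau_i\|_1\ge\chi(\xi_i)(I_i-O_i)\ge I_i-U_i-\theta D.$$
Let $V=\sum_iV_i$. Summing (12) and using (5), (8) and (9) gives
$$\dot V\le-\tfrac12D+\sum_iU_i+F-2n .$$
Put $Y=\omega\eta V$. Lemma 1(c) and (6) give $D\ge8Y$. Since $\sigma\le\omega\eta$, we obtain
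$$\dot Y\le\omega\eta\Big(-Y-\tfrac14D+\sum_iU_i+F-2n\Big).$$
We have $Y(0)\le\eta_0E(0)/8$ and $\omega\eta\ge2$. Integrating and using (13) therefore gives
$$Y+\tfrac14\langle D\rangle\le\tfrac18\eta_0E(0)e^{-2t}+F.\tag{14}$$
Consequently,
$$\|x_i\|_1\le 8AY/\eta\le AE(0)e^{-2t}+8AF/\eta .$$
Since $\dot{\tilde q}_i=-\tilde q_i+x_i$, $A\geq 1$ and $\sigma\le1/2$, this implies
$$\|\tilde q_i\|_1\le2AE(0)e^{-t}+16AF/\eta .$$
The inequality $E_i\le2\|\tilde q_i\|_1+\|x_i\|_1$ now gives the bound in (a).

By (10), that bound is at most $\mathcal X-1$. The error therefore never reaches $\mathcal X$, and the solution exists for all time. Also,
$$\|\tau_i\|_1\le P_i\le2\beta_{1,1}\sum_j\|x_j\|_1\le16A\theta^{1-p\bar r}Y,$$
which is bounded by (14). For later use, (14) and (a) give
$$\langle D\rangle\le5F,\qquad E\le2K/\eta_0\qquad\text{for }t\ge T_0.\tag{15}$$

*Part 3.* Write $\xi_i=\langle O_i\rangle+\langle I_i\rangle$. By (5), (9) and (15), $\langle O_i\rangle\le1/4$ for $t\ge T_0$. By (4) and (6), we always have $I_i\le\theta^{1-p\bar r}D$, and we have $I_i\le1/2$ whenever $E_i\le\delta$.

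Suppose that $t\ge T_0+1$ and $E_i\le\delta$ on $[t-1,t]$. Then (10) and (15) give
$$\langle I_i\rangle(t)\le5F\theta^{1-p\bar r}e^{-\omega\eta_0}+\tfrac12\le\tfrac34 .$$
Hence $\xi_i(t)\le1$ and $\tau_i(t)=0$. If $T_0=0$ and $E_i\le\delta$ on $[0,t]$, then $\langle I_i\rangle(t)\le1/2$ directly, with the same conclusion.

Finally, let $E(0)=0$ and let follower $i$ be unloaded. Until $E_i$ first reaches $\delta$, its torque is zero. Uniqueness for (1) gives $E_i=0$ on that interval, so $E_i$ never reaches $\delta$. This proves (b).

*Part 4.* Let $y=\langle D\rangle$, so that $D=y+\dot y/(\omega\eta)$. On $[s,t]$ we have $0\le y\le5F$, and $\eta$ is nondecreasing. Integration by parts gives $\int_s^t\dot y/\eta\le5F/\eta(s)$. Thus
$$\int_s^tD\le5F(t-s+1).$$
Integrating (12) and using (15), we obtain
$$\int_s^t\|\tau_i\|_1\le R\int_s^t\|w_i\|_1+5FH\theta(t-s+1)+\frac{2K}{\eta_0}\big(c_++L(t-s)\big).$$
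Conditions (9) and (10) give (c). ∎

**Remark 1 (Practical and exact tracking).** With $\sigma=0$, the algorithm is time-invariant and its ultimate error $K/\eta_0$ can be made arbitrarily small. With $\sigma>0$, tracking is exact and exponential. The latter requires a common clock and unbounded gains.

**Remark 2 (Loaded followers).** Part (c) applies when every follower carries a load, such as gravity. The constant $R$ does not depend on the network, the gains or the other followers' loads, and $R=1$ when $p=1$.

**Remark 3 (Controller structure).** A follower on the leader's side of a gap gives it a higher rank than some displaced follower does. The displaced follower has the larger gain, and acts before the other's gate opens. A switch may suddenly expose a large gap, which is why the gate uses the averaged pull.

## IV. Limits on Decoupled Tracking

In this section the followers are known point masses, $\ddot q_i+\zeta_i=\tau_i$. All agents start at rest at the origin. The graph is a constant member of $\mathcal F$, of which follower $i$ knows only $\iota_i(\mathcal G)$. Assumption 1 and P4 remain in force.

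An *algorithm* is now any collection of maps from $\iota_i(\mathcal G)$, and the absolute $C^1$ trajectories of follower $i$ and its neighbours, to a right-continuous torque $\tau_i$. We require two properties.

- It is *causal*: $\tau_i(t)$ depends only on the trajectories on $[0,t]$.
- It is *well posed*: given the disturbances and the trajectories of all other agents, the equations of any set of followers have exactly one solution on each interval $[0,t]$.

This class contains (3), as well as sampled and smoothed signum laws. It excludes the equivalent control of an ideal sliding mode, which is not a function of the measurements.

**Theorem 2.** *Suppose that the network is not resolvable. Consider any causal, well-posed algorithm for which $E$ is bounded along every solution.*

*(a) The algorithm is not decoupled.*

*(b) For every $c\in(0,k_\zeta)$, there are a solution, a follower $i$ and a time $t_1$ such that $E_i\equiv0$ on $[0,t_1]$ and $\|\tau_i(t_1)\|_2\ge c$.*

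*Proof.* Part 1 constructs finitely many prescribed motions. Parts 2 and 3 use them to prove (b) and (a).

*Part 1.* Fix a closed set $\mathcal T$ containing a split with $B\ne\emptyset$. Choose an unbounded $C^2$ curve $\phi$ with
$$\phi(0)=\dot\phi(0)=0,\qquad\|\dot\phi\|_2\le k_p,\qquad\|\ddot\phi\|_2\le\min\{k_q,k_\zeta-c\}.$$

A *scenario* consists of $(\mathcal G,B)\in\mathcal T$ and a bit $b\in\{0,1\}$. It prescribes the motion $(1-b)\phi$ for the followers in $B$, and $b\phi$ for all other agents, including the leader. Apply each follower's map to these prescribed trajectories, and call the outputs the *responses*. There are finitely many responses, and they have two properties.

First, every response is that of a follower outside $B$ in some scenario. Indeed, a response is determined by the follower's view and its own motion. If $i\in B$, take a mirror $(\mathcal G',B')\in\mathcal T$ at $i$, with the bit $1-b$. Neither the view nor the motion of $i$ changes.

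Second, suppose that all responses have norm at most $c$ on $[0,t_1)$. For a given scenario, set $\zeta_j$ on $[0,t_1)$ equal to the response of follower $j$ minus its prescribed acceleration, and set it to zero afterwards. These disturbances satisfy P4. By uniqueness, the resulting solution coincides with the scenario on $[0,t_1]$.

*Part 2.* If no response ever had norm at least $c$, every scenario would be a solution for all time. A scenario with $B\ne\emptyset$ would then have unbounded error, contrary to the hypothesis.

By right-continuity, there is therefore a first time $t_1$ at which some response has norm at least $c$. Choose a scenario in which this response belongs to a follower outside $B$, and realise that scenario on $[0,t_1]$. Causality gives (b).

*Part 3.* Take $c=k_\zeta/2$, and keep the time $t_1$, the follower $i$ and the scenario from Part 2. Retain the disturbances on all other followers, but set $\zeta_i=-\ddot q_0$. Follower $i$ is now unloaded.

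If the algorithm were decoupled, we would have $\tau_i\equiv0$ and $q_i\equiv q_0$. This is the motion that the scenario prescribes for $i$. By uniqueness for the remaining followers, they too follow the scenario on $[0,t_1]$. Causality then gives $\|\tau_i(t_1)\|_2\ge c$, a contradiction. ∎

Theorems 1 and 2 show that **decoupled leader tracking is possible if and only if the network is resolvable.** The condition is the same for known point masses on a constant, unknown graph as for unknown Euler-Lagrange agents under arbitrary switching.

In Theorem 1, the ratio of the ultimate error to the margin $\delta$ is $2K\theta^{1-p\bar r}$. Some exponential growth in this ratio is unavoidable.

**Proposition 1.** *Consider the known chain $0\to1\to\dots\to n$ and a constant $\delta>0$. Suppose that a causal, well-posed algorithm has $\tau_i=0$ on $[0,t]$ whenever $E_i\le\delta$ on $[0,t]$. Then the supremum of $E_n(t)$ over all solutions and times is at least $(2^n-1)\delta$.*

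*Proof.* We use motions along one coordinate. Fix $0<\delta'<\delta$. Let a $C^2$ function $\psi$ rise monotonically from rest at $0$ to $1$. Make it so slow that $\delta'(1+|\dot\psi|)<\delta$, and that $\alpha\psi$ satisfies Assumption 1 and $\alpha\ddot\psi$ satisfies P4 for all $\alpha\in[0,2^n\delta]$. All amplitudes below lie in this interval.

We claim that follower $i$ responds with zero torque to $q_{i-1}=\alpha_{i-1}\psi$ and $q_i=\alpha_i\psi$ whenever $|\alpha_i-\alpha_{i-1}|\le2^{i-1}\delta'$. Assume this for all earlier followers. Since $2^{i-1}=1+\sum_{j=1}^{i-1}2^{j-1}$, we can choose the amplitudes $\alpha_0,\dots,\alpha_{i-2}$ between $\alpha_i$ and $\alpha_{i-1}$ so that
$$|\alpha_i-\alpha_0|\le\delta',\qquad|\alpha_j-\alpha_{j-1}|\le2^{j-1}\delta'\quad(1\le j<i).$$
No choice is needed when $i=1$.

Take $q_0=\alpha_0\psi$ and $\zeta_j=-\alpha_j\ddot\psi$ for $1\le j\le i$. Each earlier follower $j$ moves along $\alpha_j\psi$. Until $E_i$ reaches $\delta$, follower $i$ applies no torque and moves along $\alpha_i\psi$. On that trajectory $E_i<\delta$, so it does so forever. This proves the claim.

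Now take $\alpha_j=(2^j-1)\delta'$ for all $j$, and let $\delta'\to\delta$. ∎

## V. Examples

We first give a sufficient condition that is easy to check.

**Lemma 4.** *Suppose that each follower can select, from $\iota_i(\mathcal G)$ alone, a parent $\pi_i\in\mathcal N_i(\mathcal G)$ and an integer $h_i\ge1$. Put $h_0=0$. If $h_{\pi_i}<h_i$ for every $i$ in every $\mathcal G\in\mathcal F$, then the network is resolvable, and $\bar r$ is at most the largest value of $h_i$.*

*Proof.* We show by induction that a split with $B\ne\emptyset$ has rank at most $h=\min_{j\in B}h_j$. Let $i$ attain the minimum, so that $\pi_i\notin B$. In any mirror $(\mathcal G',B')$ at $i$, follower $i$ has the same parent and the same integer, and $\pi_i\in B'$. If $h=1$, then $\pi_i=0$ and no mirror exists. Otherwise, every mirror has rank at most $h-1$ by induction. ∎

Every single rooted graph is therefore resolvable, with $h_i$ the distance from the leader. So is every set of rooted graphs whose union has no directed cycle.

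Next, suppose that all graphs in $\mathcal F$ are spanning trees rooted at the leader. Call $(i,\iota_i(\mathcal G))$ the *link* of $i$ in $\mathcal G$. The *dependency graph* has the links as its nodes. It has an arc from the link of $j$ in $\mathcal G$ to the link of $i$ in $\mathcal G$ whenever $j\ne0$ is the parent of $i$ in $\mathcal G\in\mathcal F$.

**Corollary 1.** *A network of spanning trees is resolvable if and only if its dependency graph has no directed cycle.*

*Proof.* If there is no cycle, apply Lemma 4 with a topological numbering of the links.

Otherwise, fix a cycle. Let $\mathcal T$ contain all $(\mathcal G,\{i\})$ for which the link of $i$ in $\mathcal G$ lies on it. Consider one such split. The arc of the cycle entering its link comes from a tree $\mathcal G'$. In $\mathcal G'$, follower $i$ has the same link, and its parent $j$ has a link on the cycle. Then $(\mathcal G',\{j\})\in\mathcal T$ is a mirror at $i$. Hence $\mathcal T$ is closed. ∎

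The same acyclicity condition appears in deadlock-free routing [15].

**Corollary 2.** *Let $\mathcal F$ be the set of all rooted graphs on $n\ge2$ followers.*

*(a) With $\iota_i=\mathcal N_i$, the network is resolvable if and only if $n=2$.*

*(b) Suppose that each follower also receives a label, which is a function of the current graph with at most $Q$ values. Labels giving resolvability exist for $Q=n^2$, and do not exist for $Q<(n+1)/6$.*

*Proof.* (a) For $n=2$, a follower that senses the leader selects it and takes $h_i=1$. Otherwise, it selects the other follower and takes $h_i=2$. Lemma 4 applies. For $n\ge3$, consider the trees
$$0\to1\to2\to3,\qquad0\to2\to3\to1,\qquad0\to3\to1\to2,$$
with any remaining followers attached to the leader. Their dependency graph has a cycle.

(b) For sufficiency, label each follower with its distance from the leader and a neighbour that is closer. Then apply Lemma 4.

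For necessity, restrict $\mathcal F$ to directed paths through all nodes. By Corollary 1, the links can be listed in topological order. Keep only those whose parent is a follower, and replace each by its edge. The list has at most $Qn(n-1)$ entries. It contains, as a subsequence, the edges between followers of every such path.

We use the greedy argument of Eppstein [16] for non-adaptive shortest path algorithms. Start before the first entry, with all followers unused. When $v\ge2$ followers are unused, there are $v(v-1)$ edges between them. Each must occur later in the list, because it and the edges already chosen extend, in order, to a path through all nodes. Choose the edge whose next occurrence is last, advance to that occurrence, and mark its two ends as used. This advances at least $v(v-1)$ entries. Hence
$$Qn(n-1)\ge\sum_{v=n,\,n-2,\dots}v(v-1)\ge\frac12\sum_{v=1}^nv(v-1)=\frac{(n+1)n(n-1)}6 .\qquad∎$$

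Thus, on any rooted switching network, $O(\log n)$ bits per follower can replace the continuous exchange of state estimates in [1], provided that they are updated at the switching instants. For decoupled tracking, this order cannot be reduced in general.

**Corollary 3.** *Let $1\le m\le n$. Let $\mathcal F$ contain all graphs in which every follower senses every other follower, and at least $m$ followers sense the leader. This network is resolvable if and only if $n\le2m+1$.*

*Proof.* Call a follower *informed* if it senses the leader. There is no mirror at an informed member of $B$, because its view has $0\in S$. Hence, in a closed set, no $B$ contains an informed follower.

Suppose that $(\mathcal G,B)$ lies in a closed set and that $i\in B$. Its mirror $(\mathcal G',B')$ at $i$ in that set has $B'=\{1,\dots,n\}\setminus B$, which is nonempty. The informed followers of $\mathcal G'$ lie in $B\setminus\{i\}$, so $|B|\ge m+1$. The same argument applied to the mirror gives $|B'|\ge m+1$. Thus $n\ge2m+2$.

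Conversely, let $n\ge2m+2$. Take all splits with $m+1\le|B|\le n-m-1$ and no informed follower in $B$. A mirror at $i$ is obtained by complementing $B$ and making exactly the followers in $B\setminus\{i\}$ informed. This set is therefore closed. ∎

**Remark 4 (Selecting a parent is not enough).** The network in Corollary 3 with $n=3$ and $m=1$ is resolvable, but Lemma 4 does not apply to it. To see this, take the follower whose integer $h_i$, when uninformed, is smallest. Its selected parent may also be uninformed, which violates $h_{\pi_i}<h_i$.

Algorithm (3) instead acts on the following inference. An uninformed follower far from both others corrects itself quickly. If two uninformed followers stay together while the third remains apart, the third must be informed, and the pair moves towards it.

## VI. Conclusion

Resolvability is necessary and sufficient for leader tracking with exact disturbance decoupling by well-posed causal algorithms on a known set of directed graphs. On resolvable networks, a model-independent algorithm achieves this semi-globally for fully actuated Euler-Lagrange agents, under arbitrary switching. The required gains can be very widely spread, and Proposition 1 shows that an exponential loss in the decoupling margin is intrinsic on a chain. We have not proved that the effort bound of Theorem 1(c), taken alone, requires resolvability. That question and the effect of measurement noise remain open.

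## References

[1] M. Ye, B. D. O. Anderson and C. Yu, "Leader tracking of Euler-Lagrange agents on directed switching networks using a model-independent algorithm," *IEEE Trans. Control Netw. Syst.*, 2019. arXiv:1802.00906.

[2] Y. Cao, W. Ren and Z. Meng, "Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking," *Syst. Control Lett.*, vol. 59, 2010.

[3] T. Liu and J. Huang, "Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks," arXiv:1604.07261, 2016.

[4] J. Mei, W. Ren and G. Ma, "Distributed coordinated tracking with a dynamic leader for multiple Euler-Lagrange systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] Z. Song, L. Liu and G. Feng, "Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication," arXiv:2609.29049, 2026.

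[6] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[7] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Disturbance decoupling problem for multi-agent systems: A graph topological approach," *Syst. Control Lett.*, vol. 76, 2015.

[10] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, 1990.

[11] R. Kumar and S. Takai, "Inference-based ambiguity management in decentralized decision-making: Decentralized control of discrete event systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

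[12] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[13] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[14] M. J. Fischer, N. A. Lynch and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[15] W. J. Dally and C. L. Seitz, "Deadlock-free message routing in multiprocessor interconnection networks," *IEEE Trans. Comput.*, vol. C-36, 1987.

[16] D. Eppstein, "Lower bounds for non-adaptive shortest path relaxation," in *Proc. Algorithms and Data Structures Symposium (WADS)*, 2023.
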